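# A Hybrid Multiscale Algorithm for Accelerating Alternating Minimizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alternating minimization (AM) fits $M$ local models to $N$ samples by assigning the samples and refitting the models in turn. Its established worst-case guarantee is that the squared gradient falls below $\epsilon$ after $O(1/\epsilon)$ passes over the data, at a cost of order $N/\epsilon$. This paper presents a hybrid algorithm which keeps nested lists of the samples lying near assignment boundaries and converts any crowded list into a descent step. For the linear regressor networks of Szymanski and Lemmon, with arbitrary data and weights, it reaches the same accuracy in $\tilde O(N+\sqrt N/\epsilon)$ operations. When the weights are equal and the inputs or the means are separated, the number of passes falls to $\tilde O(1/\sqrt\epsilon)$ for $\epsilon$ down to order $N^{-2}$. In that case, under the conditioning hypothesis of those authors, an exact local minimum is found in $\tilde O(N^2)$ operations. Their stated cost was of order $N^{3.5}L$ for accuracy $2^{-L}$. For $k$-means, the last two bounds hold without any separation or conditioning hypothesis. Here $\tilde O$ hides logarithms and a fixed polynomial in $M$ and the input dimension $R$.

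## 1 Introduction

Many identification problems ask for $M$ models such that each of $N$ samples is explained well by one of them. If $d_j(\theta)$ is the error of model $\theta$ on the $j^{th}$ sample and $p(j)$ is that sample's weight, the task has the form

**Problem 1**
$$\begin{aligned}\textit{minimize:}&\quad f(\Theta)=\sum_{j=1}^N p(j)\min_{m}d_j(\theta_m)\\ \textit{with respect to:}&\quad \Theta=(\theta_1,\dots,\theta_M).\end{aligned}$$

AM assigns every sample to its best model, refits the models, and repeats. Szymanski and Lemmon [1] studied this problem for networks of linear regressors. They combined interior point steps with damped refits, and stated that a local optimum is reached to accuracy $2^{-L}$ at a cost of $\max(O(n^{3.5}L),O(n^{1.5}R^2L),O(\sqrt nMR^3L))$, where $n=MN$. Their step size depends on conditioning constants which are assumed to be bounded along the run.

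That statement has to be read with care. Lemma 3 of [1] infers a bound on a matrix norm from a bound on a single vector. The local optimality claim also fails when all models start at the common least squares fit with uniform assignments. The iterates then never move. Yet, unless all inputs coincide, the cost can be lowered by separating two means slightly and tilting the assignments. No result of [1] is used below.

Later work gives two kinds of worst-case guarantee. The first bounds the number of passes needed to reach accuracy $\epsilon$ by $O(1/\epsilon)$. This is known for the squared gradient in Problem 1 [2], for the duality gap of Lloyd's $k$-means algorithm [3], and for interior point methods on concave objectives [4]. Estimating each gradient from a subsample trades the factor $N$ in the cost for another factor $1/\epsilon$. Variance reduction attains a cost of $O(N+\sqrt N/\epsilon)$ for smooth finite sums [5, 6] and for EM with smooth assignments [7]. It needs summands with Lipschitz gradients, whereas the gradients in Problem 1 jump at every assignment boundary.

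The second kind concerns exact termination, mostly for $k$-means. Lloyd's algorithm can take exponentially many iterations [8], although its smoothed complexity is a polynomial of high degree [9]. Ties must be handled if the limit is to be a local minimum [10]. The stronger notion of optimality under single-sample exchanges is PLS-complete [11]. The closest positive result is that of Har-Peled and Sadri [12], who show that reassigning one sample at a time takes $O(MN^2\varsigma^2)$ steps on data of spread $\varsigma$. Scanning the data at each step makes the total cost cubic in $N$.

This paper improves both kinds of guarantee. Theorem 10 lowers the cost $N/\epsilon$ to $\tilde O(N+\sqrt N/\epsilon)$ for every instance of the problem in [1]. With equal weights and a separation hypothesis, it gives $\tilde O(1/\sqrt\epsilon)$ passes, and an exact local minimum at a cost quadratic in $N$ with no dependence on $L$. Corollary 11 removes the hypotheses for $k$-means. A logarithmic dependence on the accuracy for arbitrary data is not claimed.

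The central observation is Lemma 2. Each sample near a boundary puts a concave kink in $f$. Either these kinks have small total size, so that they are cheap to track, or a short coordinate step lowers $f$ substantially. The algorithm applies this alternative at every scale.

Several ingredients come from elsewhere. Skipping samples with large margins is a standard acceleration heuristic [13, 14], and boundary screening appears in [15]. Telgarsky and Vattani [16] noted that exchange-stable clusterings leave a gap around their boundaries. Turning a failed assumption into a descent step follows [17]. The nested estimators are modeled on [6], the sampling rule on [18], and the merging and splitting in Section 5 on [19].

Section 2 describes the network and its training problem. Section 3 presents the algorithm, and Section 4 proves its convergence and cost. Section 5 treats two examples, and Section 6 summarizes.

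## 2 Problem Statement

Section 2.1 recalls the network of [1]. Section 2.2 states the optimization problem and fixes notation.

### 2.1 Network formulation

The design set consists of pairs $(y_j,\mathbf z_j)\in\mathbb R\times\mathbb R^R$ with $\|\mathbf z_j\|\le\zeta$. The weights $p(j)\ge p_{\min}>0$ sum to one. The network has $M\ge2$ models. The $m^{th}$ model predicts $\phi_m^T\mathbf z$ and is activated by a radial basis function with mean $\omega_m$. Its error on a sample is
$$\sigma_e^{-2}(y_j-\phi_m^T\mathbf z_j)^2+\sigma_a^{-2}\|\mathbf z_j-\omega_m\|^2 .$$

Put $x_j=\mathbf z_j/\zeta$ and $u_j=\mathbf z_j/\sigma_a$. Multiply $y_j$, $\phi$ and $\omega$ by $1/\sigma_e$, $\zeta/\sigma_e$ and $1/\sigma_a$, respectively. With $\theta=(\phi,\omega)$, the error becomes
$$d_j(\theta)=(y_j-\phi^Tx_j)^2+\|u_j-\omega\|^2,\qquad \|x_j\|\le1 .$$
Let $D=2MR$, and regard $d_{jm}(\Theta)=d_j(\theta_m)$ as a function on $\mathbb R^D$. It is a quadratic in $2R$ of the coordinates, and
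$$0\le d_{jm}(\Theta+h)-d_{jm}(\Theta)-\nabla d_{jm}(\Theta)^Th\le\|h\|^2. \tag{1}$$

### 2.2 Problem formulation

The training problem of [1] is

**Problem 2**
$$\begin{aligned}\textit{minimize:}&\quad \bar d(Q,\Theta)=\sum_{j,m}p(j)Q(m|j)\,d_{jm}(\Theta)\\ \textit{with respect to:}&\quad Q,\ \Theta\\ \textit{subject to:}&\quad \sum_mQ(m|j)=1,\quad Q(m|j)\ge0 .\end{aligned}$$

Minimizing over $Q$ gives $f=\sum_jp(j)\ell_j$, where $\ell_j=\min_md_{jm}$. Since $\bar d(Q,\Theta)\ge f(\Theta)$, a local minimizer of $f$ together with an optimal $Q$ is a local minimizer of Problem 2.

The *label* $m_j(\Theta)$ is the smallest index attaining $\ell_j(\Theta)$. Define $\nabla\ell_j(\Theta)=\nabla d_{j,m_j(\Theta)}(\Theta)$, and extend $\nabla$ linearly to combinations of the $\ell_j$ and the $d_{jm}$. Such a combination is continuous, and any segment splits into finitely many pieces on which all labels are constant. A bound on its gradient along a segment is therefore a Lipschitz bound along that segment.

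By (1),
$$f(\Theta+h)\le f(\Theta)+\nabla f(\Theta)^Th+\|h\|^2. \tag{2}$$
Let $\Theta^{(0)}$ be the initial point and let $\Delta=f(\Theta^{(0)})-\inf f$. By (2), an AM iteration lowers $f$ by at least $\|\nabla f\|^2/4$. It therefore reaches $\|\nabla f\|^2\le\epsilon$ within $1+4\Delta/\epsilon$ passes, which is the bound to be improved.

Costs count real arithmetic operations, comparisons, square roots and biased coin flips. The notation $\tilde O$ hides a fixed polynomial in $M$, $R$ and $\log N$. For the randomized algorithm with failure probability $\eta$, the polynomial also involves $\log(1/\eta)$ and $\log(2+f(\Theta^{(0)})/\epsilon)$.

## 3 AM Training

The expensive part of AM is the $Q$-update, which examines every sample. Section 3.1 replaces $f$ locally by a function involving few samples. Section 3.2 describes the moves of $\Theta$, and Section 3.3 combines the two.

### 3.1 Reduced assignment problems

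A *surrogate* is a function
$$F=\sum_{j,m}c_{jm}d_{jm}+\sum_{j\in S}w_j\ell_j,\qquad w_j\ge p(j).$$
The first sum is stored as a single quadratic, and $S$ is called the *list*. The *weight* of $F$ is $\sum|c_{jm}|+\sum w_j$. Thus $f$ is a surrogate of weight one. Evaluating $F$ or $\nabla F$ costs $\tilde O(|S|+1)$.

Fix an *anchor* $A\in\mathbb R^D$ and a radius $r$, and let $B(A,r)$ be the closed ball. For $j\in S$ and $m\ne m_j(A)$, let $s_{jm}\ge0$ and $a_{jm}$ be the value and the gradient at $A$ of $d_{jm}-d_{j,m_j(A)}$. Model $m$ is a *rival* for $j$ if
$$s_{jm}\le r\|a_{jm}\|+r^2 .$$
Sample $j$ is *active* if it has a rival. For an active sample, let $a_j$ be the longest $a_{jm}$ among its rivals, and put
$$J_j=\|a_j\|+2r,\qquad W=\sum_{j\text{ active}}w_jJ_j .$$

The *reduction* of $F$ at $(A,r)$ is the surrogate
$$F'=F+\sum_{j\in S}(w_j'-w_j)\big(\ell_j-d_{j,m_j(A)}\big), \tag{3}$$
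whose list is $\{j:w_j'>0\}$. Inactive samples receive $w'_j=0$. Active samples are treated in one of two ways.

- *Without sampling*, $w_j'=w_j$.
- *With sampling at threshold $\tau$*, put $\pi_j=\min(1,w_jJ_j/\tau)$. Independently for each $j$, set $w_j'=w_j/\pi_j$ with probability $\pi_j$, and $w_j'=0$ otherwise.

### 3.2 Parameter updates

Fix a tolerance $\delta>0$ and set
$$b=8\sqrt R,\quad K=1+\lceil\log_bN\rceil,\quad r_i=\delta b^{K-i},\quad \rho_i=br_i/2\qquad(i=1,\dots,K).$$
Then $r_K=\delta$ and $r_1\ge N\delta$. The algorithm maintains surrogates $F_0=f,F_1,\dots,F_K$, where $F_i$ is a reduction of $F_{i-1}$ at $(A_i,r_i)$ and has list $S_i$.

Before $F_i$ is built, $F_{i-1}$ is evaluated at the $2D$ *probes* $\Theta\pm\rho_ie_k$, where the $e_k$ are the coordinate vectors. If some probe has value at most $F_{i-1}(\Theta)-\rho_i^2$, then $\Theta$ moves there instead. This move is an *escape*.

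When all $K$ levels are present, one of two $\Theta$-updates is applied.

- *Damped update.* Let $g=\nabla F_K(\Theta)$. Stop if $\|g\|\le3\delta/4$. Otherwise replace $\Theta$ by $\Theta-(\delta/4)g/\|g\|$.
- *Exact update*, used only without sampling. Find a hard (zero-one) assignment $Q$ which is optimal for $\Theta$ and has $\nabla_\Theta\bar d(Q,\Theta)\neq0$. Stop if there is none. Otherwise replace $\Theta$ by the nearest minimizer of $\bar d(Q,\cdot)$.

### 3.3 Hybrid multiscale AM algorithm

**Algorithm 1 (Multiscale AM Training Algorithm)**

> **Initialize** $\Theta=\Theta^{(0)}$ and $F_0=f$, with levels $1,\dots,K$ absent.
>
> **repeat**
>
> 1. If a present level $i\ge1$ has $\|\Theta-A_i\|>r_i/2$, discard the first such level and all later ones.
> 2. *$Q$-update.* If some level is absent, let $i$ be the first and make an *attempt* at level $i$: escape if a probe permits it, and otherwise set $A_i=\Theta$ and build $F_i$. Return to step 1.
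> 3. *$\Theta$-update.* Apply the damped or the exact update.
>
> **until** the $\Theta$-update stops. Output $\Theta$ and its labels.

The analysis uses the constants
$$\kappa=5K,\qquad \Gamma=16R(6R\kappa+2D),\qquad \xi=\frac{\delta}{24K}.$$
When sampling is used, the threshold at level $i$ is
$$\tau_i=\frac{\xi^2}{4\Lambda\Gamma r_i},\qquad \Lambda=cD\ln(NM)+\ln\frac{T}{\eta},\qquad T=K\Big(1+\frac{16f(\Theta^{(0)})}{\delta^2}\Big),$$
where $c$ is a sufficiently large absolute constant.

## 4 Theoretical Analysis

This section shows that the surrogates are accurate and have short lists, that the path of $\Theta$ is short, and that the cost is governed by the length of that path.

### 4.1 Convergence properties

#### 4.1.1 Q-update parameter selection

Lemma 1 justifies the definition of a rival. Lemma 2 bounds $W$ whenever no escape is available, and Lemma 3 controls the sampling error.

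**Lemma 1** *Let $j\in S$ and $\Theta\in B(A,r)$. If $m\neq m_j(A)$ is not a rival, then $d_{jm}(\Theta)>d_{j,m_j(A)}(\Theta)$. If $m$ is a rival, then $\|\nabla(d_{jm}-d_{j,m_j(A)})(\Theta)\|\le J_j$.*

**Proof:** By (1), the difference of the two errors at $\Theta$ is at least $s_{jm}-r\|a_{jm}\|-r^2$. This gives the first claim. The Hessian of the difference has norm at most $2$, which gives the second. □

**Lemma 2** *Let $F$ have weight at most $\kappa$, and let $\rho=4\sqrt R\,r$. If $F(A\pm\rho e_k)>F(A)-\rho^2$ at all $2D$ probes, then $W\le\Gamma r$.*

**Proof:** Write $F=q-\sum_{j\in S}w_jv_j$, where $q$ is the quadratic obtained by freezing the labels at $A$, and $v_j=d_{j,m_j(A)}-\ell_j\ge0$.

In the sum of $q-q(A)$ over all probes, the linear terms cancel. Each $d_{jm}$ depends on $2R$ coordinates, so by (1) this sum is at most $4R\kappa\rho^2$.

Let $j$ be active, and let $m$ be the rival with $a_{jm}=a_j$. The vector $a_j$ has at most $4R$ nonzero entries. Hence some probe $A+h$ satisfies
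$$-a_j^Th\ge\frac{\rho\|a_j\|}{2\sqrt R}=2r\|a_j\|.$$
At that probe, (1) gives
$$v_j(A+h)\ge-s_{jm}-a_j^Th-\rho^2\ge r\|a_j\|-r^2-\rho^2\ge rJ_j-2\rho^2 .$$
At the other probes $v_j\ge0$. Summing $F-F(A)$ over all probes and using the hypothesis,
$$-2D\rho^2<4R\kappa\rho^2-rW+2\kappa\rho^2 .$$
Thus $rW\le(6R\kappa+2D)\rho^2=\Gamma r^2$. □

Call a reduction at $(A,r)$ *good* if
$$\sup_{B(A,r)}\|\nabla F'-\nabla F\|\le\frac{\delta}{4K},\qquad \sum w_j'J_j\le2\Gamma r,\qquad \sum w_j'\le\sum w_j+\frac1K. \tag{4}$$

**Lemma 3** *Let $r=r_i$ and $W\le\Gamma r$. A reduction without sampling is good, and satisfies $F'=F$ on $B(A,r)$. A reduction with threshold $\tau_i$ is good with probability at least $1-\eta/T$.*

**Proof:** The first statement follows from (3) and Lemma 1.

For the second, fix numbers $t_j\in[-1,1]$ and let
$$X=\sum_{j\text{ active}}(w_j'-w_j)J_jt_j .$$
The terms are independent and have mean zero. Those with $\pi_j=1$ vanish. Each of the others is at most $\tau_i$ in absolute value and has variance at most $w_jJ_j\tau_i$. Since $\xi\le\Gamma r$, Bernstein's inequality gives
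$$\Pr(|X|>\xi)\le2\exp\Big(-\frac{\xi^2}{4\Gamma r\tau_i}\Big)=2e^{-\Lambda}. \tag{5}$$
The choices $t_j=1$ and $t_j=2r/J_j$ give the last two conditions of (4).

For each label vector $P$ which occurs in $B(A,r)$, define the affine map
$$E_P(\Theta)=\sum_{j\text{ active}}(w_j'-w_j)\nabla\big(d_{j,P(j)}-d_{j,m_j(A)}\big)(\Theta).$$
At a point of the ball with labels $P$, this equals $\nabla F'-\nabla F$. By Lemma 1, inequality (5) applies to $v^TE_P(\Theta)$ for every unit vector $v$ and every $\Theta$ in the ball.

Take a $1/4$-net of the unit sphere with at most $9^D$ points. Apply (5) for $v$ in the net and $\Theta=A+rh$, where $h$ is zero or in the net. Suppose that all these quantities are at most $\xi$ in absolute value, and write $E_P(A+rh)=E_P(A)+Hh$. Then $\|E_P(A)\|\le2\xi$. Also $|v^THh|\le2\xi$ on the net, so $\|H\|\le4\xi$. Therefore $\|E_P\|\le6\xi=\delta/(4K)$ on the whole ball.

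It remains to count the label vectors. A family of $s$ quadratics in $D$ variables has at most $(O(s))^D$ sign patterns [20]. The labels are determined by the signs of at most $NM^2$ quadratics. A union bound over $(NM)^{O(D)}$ events finishes the proof. □

For $0<\gamma\le\infty$, let $N_\gamma$ be the maximum, over the anchors of a run, of the number of samples whose input $u_j$ lies at distance less than $\gamma/2$ from the means of two different models. Three cases will be used.

- Always, $N_\gamma\le N$.
- If the inputs are pairwise at least $\gamma$ apart, then $N_\gamma\le M$.
- If the means are pairwise at least $\gamma$ apart at every anchor, then $N_\gamma=0$.

**Corollary 4** *As long as all reductions have been good, every surrogate has weight at most $\kappa$, and the next reduction satisfies $W\le\Gamma r_i$. For each present level $i$, one has $\|\nabla F_i-\nabla f\|\le\delta/4$ on $\bigcap_{k\le i}B(A_k,r_k)$, and for every $\gamma$,*
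$$|S_i|\le N_\gamma+\frac{\Gamma r_i}{\gamma p_{\min}}. \tag{6}$$
*With sampling, one also has*
$$|S_i|\le 2\Gamma r_i/\tau_i=\tilde O\big((r_i/\delta)^2\big). \tag{7}$$

**Proof:** By (4), the list weights at level $i$ sum to at most $1+i/K\le2$. By (3), a reduction raises the weight of a surrogate by at most $2\sum w'_j\le4$. Every weight is therefore at most $1+4K\le\kappa$. A reduction is made only when no escape is available, so Lemma 2 applies. The gradient bound follows by adding the errors in (4).

Consider the active samples of the reduction which built level $i$. Those with $\|a_j\|\ge\gamma$ contribute at least $\gamma p_{\min}$ each to $W$. The vector $a_j$ contains, up to sign, the blocks $2(\omega_m-u_j)$ for two models. So at most $N_\gamma$ active samples have $\|a_j\|<\gamma$. This proves (6).

With sampling, every retained sample has $w_j'J_j\ge\tau_i$, and (7) follows from (4). □

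#### 4.1.2 Θ-update parameter selection

Let $\lambda$ denote the total length of the moves made in a finite initial part of a run. Lemma 5 bounds $\lambda$, and Lemma 6 bounds the number of attempts in terms of $\lambda$.

**Lemma 5** *As long as all reductions have been good, every escape and every damped update lowers $f$ by at least $\delta/4$ times its length. With damped updates, therefore, $\lambda\le4\Delta/\delta$.*

**Proof:** Consider an escape at level $i$. For each $k<i$, it starts within $r_k/2$ of $A_k$ and has length $\rho_i\le r_k/2$. Its segment thus lies in all the earlier balls. By Corollary 4, $f$ falls by at least $\rho_i^2-\rho_i\delta/4\ge\rho_i\delta/4$.

In a damped update, $\nabla f(\Theta)^Tg/\|g\|\ge\|g\|-\delta/4\ge\delta/2$. By (2), $f$ falls by at least $\delta^2/8-\delta^2/16=(\delta/4)^2$. □

**Lemma 6** *Whatever $\Theta$-update is used, level $i$ is built at most $1+4\lambda/r_i$ times and attempted at most $1+5\lambda/r_i$ times.*

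**Proof:** Level $i$ is discarded only when some level $k\le i$ fails the test in step 1. Between the building of level $k$ and its failure, $\Theta$ travels more than $r_k/2$. So level $k$ fails at most $2\lambda/r_k$ times, and $\sum_{k\le i}2\lambda/r_k\le4\lambda/r_i$. An attempt which does not build the level is an escape of length $\rho_i\ge r_i$. □

#### 4.1.3 Hybrid convergence

**Theorem 7** *With damped updates and sampling, the following holds with probability at least $1-\eta$. Without sampling it always holds. All reductions are good, and Algorithm 1 stops at a point $\Theta$ with*
$$f(\Theta)\le f(\Theta^{(0)}),\qquad \|\nabla f(\Theta)\|\le\delta .$$
*Moreover, for each $i$,*
$$\|\nabla f(\Theta')\|\le5\Gamma r_i\quad\text{whenever }\|\Theta'-\Theta\|\le r_i/2. \tag{8}$$

**Proof:** By Lemmas 5 and 6, at most $T$ reductions are made up to and including the first one which is not good. Given any history of good reductions, the next one fails with probability at most $\eta/T$, by Corollary 4 and Lemma 3. So all are good with probability at least $1-\eta$.

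In that event, Lemmas 5 and 6 show that the run is finite and that $f$ never increases. At the end, $\|\nabla f(\Theta)\|\le3\delta/4+\delta/4$.

For (8), note that $\Theta$ and $\Theta'$ lie in the balls of all levels up to $i$. Freezing the labels of $F_i$ at $A_i$ gives a quadratic whose Hessian has norm at most $2\kappa$. By Lemma 1 and (4), its gradient differs from $\nabla F_i$ by at most $2\Gamma r_i$ on $B(A_i,r_i)$. Hence
$$\|\nabla f(\Theta')\|\le\delta+2(\delta/4)+\kappa r_i+4\Gamma r_i\le5\Gamma r_i .\qquad\square$$

Property (8) shows that no point within $\delta/2$ of the output improves on it by more than $3\Gamma\delta^2$. For small $\delta$, this excludes tied configurations such as the one described in Section 1.

The next theorem concerns exact termination. Let $\mu\ge1$ be such that the nonzero eigenvalues of the Hessian of $\bar d(Q,\cdot)$ are at least $2/\mu$ for every $Q$ used in an exact update. A finite $\mu$ always exists, and the algorithm does not need to know it. If these assignments satisfy the conditioning bounds $\mu_{max}$ and $\beta_{max}$ of [1, Lemma 8], one may take $\mu=\max(\zeta^2\mu_{max},\beta_{max})$.

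Call a run *$\gamma$-separated* if the inputs are pairwise at least $\gamma$ apart, or if the means are pairwise at least $\gamma$ apart at every anchor. Repeated samples may first be merged by adding their weights.

**Theorem 8** *Run Algorithm 1 with exact updates and $\delta=\gamma p_{\min}/(2\Gamma)$. If the run is $\gamma$-separated, it stops at a local minimizer of Problem 2 with cost at most $f(\Theta^{(0)})$. Both $\lambda/\delta$ and the number of exact updates are $\tilde O(1+\mu\Delta/\delta^2)$, and each exact update costs $\tilde O(1)$.*

**Proof:** The proof has four steps.

*1. The last list decouples.* Each $j\in S_K$ has $p(j)J_j\le\Gamma\delta$, so $J_j<\gamma$. Let the *group* of $j$ consist of its label and its rivals at $A_K$. The group contains at least two models, and at $A_K$ all their means are at distance less than $\gamma/2$ from $u_j$. If the means are separated, $S_K$ is therefore empty. If the inputs are separated, the groups are disjoint. In both cases $|S_K|\le M$.

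Put every remaining model in a group by itself. By Lemma 1, a sample outside $S_K$ has a single best model, which is the same throughout the intersection of the $K$ balls. On that intersection $f=\sum_Gf_G$, where $f_G$ depends only on the parameters of group $G$. It is the minimum of at most $|G|$ convex quadratics, one for each possible label of the group's listed sample.

*2. The stopping test.* First try the assignment given by the labels $m_j(\Theta)$. If its gradient is zero, look for $j\in S_K$ and a model $m$ tied with its label such that $\nabla d_{jm}(\Theta)\ne\nabla d_{j,m_j(\Theta)}(\Theta)$. Switching that sample gives an optimal assignment with nonzero gradient. The test and the refit use only $S_K$ and the stored quadratic, so they cost $\tilde O(1)$.

If no such pair exists, every optimal hard assignment has zero gradient. Then $\Theta$ minimizes each of the corresponding convex quadratics. Near $\Theta$, the function $f$ is the minimum of these quadratics, so $\Theta$ is a local minimizer.

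*3. At most $M$ exact updates occur while one instance of level $K$ is present.* No such update raises any $f_G$. An update changes the parameters of $G$ only when they do not minimize the selected quadratic. In that case $f_G$ passes from above that quadratic's minimum value to at most that value. Each quadratic can therefore cause a change only once. There are at most $M$ quadratics in all, and every update changes some group.

*4. The path is short.* Put $Y=1+4\lambda/\delta$. By Lemma 6 and step 3, there are at most $MY$ exact updates. The step of an exact update lies in the range of the Hessian, so an update of length $t$ lowers $f$ by at least $t^2/\mu$. By the Cauchy–Schwarz inequality, these updates have total length at most $\sqrt{MY\mu\Delta}$. By Lemma 5, the escapes have total length at most $4\Delta/\delta$. Thus
$$Y\le1+\frac{16\Delta}{\delta^2}+\frac{4\sqrt{MY\mu\Delta}}{\delta}\le1+\frac{16\Delta}{\delta^2}+\frac Y2+\frac{8M\mu\Delta}{\delta^2}.$$
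So $Y=O(1+M\mu\Delta/\delta^2)$ for every finite initial part of the run, and the run must stop. □

### 4.2 Complexity

The cost is found by multiplying the number of attempts at each level by the length of the list which they scan. A larger radius permits a longer list, but the list is scanned less often.

**Lemma 9** *Suppose that all reductions are good. Whatever $\Theta$-update is used, and for every $\gamma$, the attempts of a run with sampling cost*
$$\tilde O\Big(N+\lambda\Big[\frac{\sqrt{N_\gamma+1}}{\delta}+\frac1{\gamma p_{\min}}\Big]\Big).$$
*Without sampling, the same holds with $N_\gamma+1$ in place of its square root.*

**Proof:** An attempt at level $i$ costs $\tilde O(|S_{i-1}|+1)$. Since $r_1\ge N\delta$, Lemma 6 bounds the cost at level 1 by $\tilde O(N+\lambda/\delta)$. At a level $i\ge2$, it bounds the cost by
$$\tilde O\big(N+\lambda(|S_{i-1}|+1)/r_{i-1}\big).$$
Without sampling, substitute (6) and use $r_{i-1}\ge\delta$. With sampling, combine (6) and (7), bounding the minimum of $N_\gamma$ and the right side of (7) by their geometric mean. This gives
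$$\frac{|S_{i-1}|}{r_{i-1}}\le\frac{\Gamma}{\gamma p_{\min}}+\tilde O\Big(\frac{\sqrt{N_\gamma}}{\delta}\Big).$$
Summing over the $K$ levels proves the lemma. □

**Theorem 10** *Let $\epsilon>0$. In each case below, the output has cost at most $f(\Theta^{(0)})$.*

*(a) For arbitrary data and weights, Algorithm 1 with sampling, damped updates and $\delta=\sqrt\epsilon$ has the following property with probability at least $1-\eta$. It finds a point satisfying $\|\nabla f\|^2\le\epsilon$ and (8), together with an exactly optimal assignment, in*
$$\tilde O\Big(N+\frac{\Delta\sqrt N}{\epsilon}\Big)$$
*operations.*

*(b) On the same event, and simultaneously for every $\gamma$, the number of operations is*
$$\tilde O\Big(N+\frac{\Delta\sqrt{N_\gamma+1}}{\epsilon}+\frac{\Delta}{\gamma p_{\min}\sqrt\epsilon}\Big).$$
*For a $\gamma$-separated run with equal weights and $\epsilon\ge\gamma^2/N^2$, this is $\tilde O\big(N+\Delta N/(\gamma\sqrt\epsilon)\big)$.*

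*(c) Under the hypotheses of Theorem 8, an exact local minimizer of Problem 2 is found deterministically in*
$$\tilde O\Big(N+\frac{\mu\Delta}{\gamma^2p_{\min}^2}\Big)$$
*operations. For equal weights, this is $\tilde O(N+\mu\Delta N^2/\gamma^2)$.*

**Proof:** On the event of Theorem 7, Lemma 5 gives $\lambda\le4\Delta/\delta$. There are at most $16\Delta/\delta^2$ damped moves, and each costs $\tilde O(1)$ by (7). Writing the output takes one pass. Lemma 9 now gives (b), and (a) is the case $\gamma=\infty$.

For (c), combine Theorem 8 with Lemma 9, using $N_\gamma\le M$ and $1/(\gamma p_{\min})\le1/\delta$. □

## 5 Examples

The first example is the noisy prediction problem of [1]. Let the inputs be windows of $R$ consecutive values of an arbitrary fixed signal, taken at $N$ distinct times. Let each value of the signal carry independent Gaussian measurement noise of standard deviation $\sigma$ in normalized units.

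Read the coordinates of the difference of two windows in time order. Each contains a noise term which does not appear in the earlier ones. The two windows are therefore within $\gamma$ of each other with probability at most $(\gamma/\sigma)^R$. With probability at least $1-\eta$, the inputs are $\gamma$-separated for $\gamma=\sigma(\eta/N^2)^{1/R}$. Theorem 10(c) then gives an exact local minimum in
$$\tilde O\big(N+\mu\Delta\,\sigma^{-2}\eta^{-2/R}N^{2+4/R}\big)$$
operations. For the window length $R=7$ used in [1], the explicit exponent of $N$ is below $2.58$.

The second example keeps only the classification error, so that Problem 2 becomes $k$-means. Here separation can be enforced and conditioning is unnecessary.

**Corollary 11** *Let $d_j(\omega)=\|u_j-\omega\|^2$ and $p(j)=1/N$, and suppose that there are more than $M$ distinct inputs. Each of the following can be computed deterministically, with all $M$ clusters nonempty and with cost at most that of any given initial point.*

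*(i) Means satisfying $\|\nabla f\|^2\le\epsilon f$, for any $0<\epsilon<1$, in $\tilde O(N/\sqrt\epsilon)$ operations.*

*(ii) Means which are the centroids of their clusters, with every input strictly closest to its own mean, in $\tilde O(N^2)$ operations. Such means form a strict local minimizer.*

**Proof:** *Initialization.* Choose $M$ inputs by farthest-first traversal [21], and let $\varrho$ be the largest remaining distance to a chosen input. Then $f\le\varrho^2$. Some $M+1$ inputs are pairwise at least $\varrho$ apart, so $\inf f\ge\varrho^2/(2N)$. Start from these means or from the given point, whichever is better.

*Adding a mean.* Put $P=2MR(1+\ln N)$. Given fewer than $M$ means with cost $f'$, there are a cluster, a coordinate and a sign for which the positive offsets $t_1\ge t_2\ge\cdots$ of the cluster's inputs from its mean satisfy $\sum t_k^2\ge Nf'/(2MR)$. By comparison with the harmonic series, some $k$ has $kt_k^2\ge\sum_l t_l^2/(1+\ln N)$. A new mean at offset $t_k$ lowers each of the first $k$ errors by at least $t_k^2$. The cost thus falls to at most $(1-1/P)f'$, in $\tilde O(N)$ operations.

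*Stages.* At the start of a stage, let $v$ be the current cost and put $\gamma=\sqrt v/(8P)$. Run Algorithm 1 with damped updates and without sampling. End the stage as soon as two means are less than $\gamma$ apart, or if the algorithm stops with an empty cluster. Delete one of the two close means, or the unused mean, and add a mean as above.

The deletion raises $\sqrt f$ by at most $\gamma$. The new cost is therefore at most
$$v\Big(1+\frac1{8P}\Big)^2\Big(1-\frac1P\Big)\le v\Big(1-\frac1{2P}\Big).$$
So there are $O(P\log(2N))$ stages, and $N_\gamma=0$ within each of them.

*Proof of (ii).* Take $\delta=\gamma/(8N)$. Suppose that the damped update stops at $\Theta$ with labels $Q(j)$ and nonempty clusters. Number the clusters so that their sizes satisfy $n_1\ge\dots\ge n_M$. The sizes and the centroids $c_m$ are available from $F_K$.

Let $\Theta^m$ be $\Theta$ with its first $m$ means replaced by their centroids. The $m^{th}$ block of $\nabla f(\Theta)$ is $2n_m(\omega_m-c_m)/N$, so
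$$\|\Theta^m-\Theta\|\le h_m:=\frac{N\delta}{2n_m}=\frac{\gamma}{16n_m}.$$
For $m=1,\dots,M$ in turn, search for a sample $j$ and a model $m'\ne Q(j)$ such that
$$m\in\{Q(j),m'\}\qquad\text{and}\qquad d_{jm'}(\Theta^m)\le d_{j,Q(j)}(\Theta^m).$$
If no search succeeds, then $\Theta^M$ has the required properties, since each pair of means has been compared in its final position.

Otherwise, consider the first success. At $\Theta$, the input $u_j$ is at least $\gamma/2$ from mean $m'$. At $\Theta^m$ it is therefore at least $\gamma/4$ from mean $m'$, and at least as far from mean $Q(j)$. In particular, $\|u_j-c_m\|\ge\gamma/4$.

Move to $\Theta^m$, reassign only $j$ to $m'$, and move mean $m$ to the centroid of its new cluster. That cluster has size $n'=n_m\pm1$, and it is nonempty because $u_j\ne c_m$. The last move has length
$$t=\|u_j-c_m\|/n'\ge 2h_m,$$
and it lowers the cost of the assignment by $n't^2/N\ge2\delta t$. The two preceding operations do not raise that cost. So $f$ falls by at least $\delta(h_m+t)$. Charge the length $h_m+t$ to $\lambda$ and resume Algorithm 1. The bound $\lambda\le4v/\delta$ remains valid.

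It remains to pay for the searches. Since $\delta\le2h_m\le r_1$, there is a level $i$ with $2h_m\le r_i\le2bh_m$. By Lemma 1, the $m^{th}$ search need only scan $S_i$, which has $\tilde O(h_m/\delta)$ entries by (6). The $h_m$ are nondecreasing, so a round of searches which first succeeds at $m$ costs $\tilde O(h_m/\delta)$. A round without success costs $\tilde O(N)$ and ends the computation. Also $|S_K|=\tilde O(1)$ by (6), so each damped update costs $\tilde O(1)$. By Lemma 9, a stage costs
$$\tilde O(N+\lambda/\delta)=\tilde O(N+v/\delta^2)=\tilde O(N^2).$$

*Proof of (i).* If $\epsilon<N^{-2}$, use (ii). Otherwise take $\delta^2=\epsilon v/2$. When the algorithm stops with nonempty clusters, accept its output if $f\ge v/2$, and begin a new stage if not. Each damped update costs $\tilde O(1+\delta N/\gamma)$ by (6). By Lemmas 5 and 9, a stage therefore costs
$$\tilde O\Big(N+\frac v{\delta^2}+\frac{vN}{\gamma\delta}\Big)=\tilde O\Big(N+\frac1\epsilon+\frac N{\sqrt\epsilon}\Big)=\tilde O\Big(\frac N{\sqrt\epsilon}\Big).\qquad\square$$

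## 6 Summary

The samples which make an assignment update expensive are those near a boundary, and the same samples create directions of descent. The hybrid algorithm uses this fact at every scale. Its work is governed by the distance which the parameters travel, and it avoids a full pass for each step.

For arbitrary instances of Problem 2, the dependence on $N$ and $\epsilon$ matches that of variance-reduced methods for smooth sums, although the summands are not smooth. At the accuracy $\epsilon=1/N$, for example, the cost is of order $N^{1.5}$ where the bound for AM is $N^2$. With equal weights and separation, the rate in the number $t$ of passes improves from $1/t$ to $1/t^2$, and exact termination has a cost quadratic in $N$.

The polynomial factors in $M$ and $R$ have not been optimized and exceed those of plain AM, so the gains apply when $N$ is large. The exact result for regressor networks depends on $\gamma$ and $\mu$, while the result for $k$-means depends on neither. No matching lower bound is proved, and it remains open whether the quadratic cost can be reduced.
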